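\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\lagr}{\mathcal{L}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Mixed-Integer Program Reoptimization via a Single Branch-and-Bound Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual bounds for a perturbed mixed-integer linear program (MILP) can be read off very quickly from a stored branch-and-bound tree and stored multipliers, but they may lose an amount proportional to the total size of the perturbation. We show that, for independent perturbations of the objective, right-hand side and constraint matrix, almost all of this loss can be avoided on every bounded mixed-binary program. Suppose that there are $n$ variables and that $d$ coefficients change, each by at most $\rho$ in objective units. First, one tree with $3s^a$ leaves, chosen offline, matches the best $s$-leaf tree tailored to the realized instance up to $O(\rho\sqrt{d\,n^{1/a}\log s\log n})$. This trade-off is optimal up to logarithmic factors, even if exponentially many trees are stored. Second, each leaf relaxation can be reoptimized to within $\varepsilon\rho d$ in $\mathrm{poly}(1/\varepsilon)\log n$ matrix--vector products when $d$ is proportional to the size of the problem, regardless of its conditioning. In that regime, and for polynomial $s$, a single tree with $s\cdot\mathrm{polylog}(n)$ leaves therefore gives, in polylogarithmic parallel time, a bound that is always valid and is with high probability within $\varepsilon\rho d$ of what any branch-and-bound run with $s$ leaves could prove. When constraints are perturbed, the comparison is with bounded multipliers on the perturbed rows.

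\medskip
\noindent\textbf{Keywords:} Sensitivity Analysis $\cdot$ Branch-and-Bound $\cdot$ Parallel Reoptimization
\end{abstract}

\section{Introduction}

A system operator who solves the same mixed-integer model every hour, with fresh costs and demands, has plenty of time before the data arrive and very little afterwards. Deza, Badilla and Dey~\cite{DBD} exploit this by storing the nominal branch-and-bound tree, with one multiplier vector per node, and evaluating the resulting Lagrangian bounds on a GPU. They split the error into a \emph{dual reuse gap}, caused by the old multipliers, and a \emph{tree reuse gap}, caused by the old tree. For linear programs (LPs) they prove a tight bound on the first gap, linear in the $\ell_1$-norm of the perturbation. They study the second gap experimentally, and they ask how a few trees should be chosen to serve a whole family of perturbations.

We address the question behind both gaps: can information stored offline, followed by a shallow parallel computation, prove nearly as much as a new branch-and-bound search?

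Consider the program
\begin{equation}\label{eq:P}
z(\Delta)=\min\big\{(c+\Delta_c)^\top x \mid (A+\Delta_A)x\ge b+\Delta_b,\ x\in[0,1]^n,\ x_j\in\{0,1\}\ \forall j\in\mathcal B\big\},\tag{P($\Delta$)}
\end{equation}
where $A$ has $m$ rows, $n\ge2$, and $P(0)$ is feasible. Bounded nonnegative continuous variables take this form after scaling. The nominal data are otherwise arbitrary. A fixed set of $d\ge1$ entries of $(A,b,c)$ is subject to change. A constraint is \emph{soft} if it contains one of these entries, and \emph{hard} otherwise. We fix a price $\Lambda>0$ for soft constraints and make the following assumption throughout.
\begin{quote}
The $d$ entries of $\Delta$ are independent random variables, and
$|[\Delta_c]_j|$, $\Lambda|[\Delta_b]_i|$ and $\Lambda|[\Delta_A]_{ij}|$ are all at most $\rho$.
\end{quote}
The entries need not be centered, continuous or identically distributed. The quantity $\rho d$ measures the total size of the perturbation. If $\Lambda$ is the bound on the multipliers used in~\cite[Theorem~1]{DBD}, then the error bound of that theorem is of order $\rho d$.

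A \emph{node} $v$ fixes some binary variables, which defines a box $[\ell^v,u^v]$. A \emph{tree} branches on one free binary variable at each internal node, and $\LL(\TT)$ is its set of leaves. As in~\cite{DBD}, a multiplier $\lambda\ge0$ gives the node bound
\[
\lagr^v_\Delta(\lambda)=\min_{\ell^v\le x\le u^v}\big\{(c+\Delta_c)^\top x+\lambda^\top\big(b+\Delta_b-(A+\Delta_A)x\big)\big\}.
\]
Call $\lambda\ge0$ \emph{admissible} if $\lambda_i\le\Lambda$ on the soft rows. Let $X^v$ be the set of points of $[\ell^v,u^v]$ that satisfy the hard rows. By LP duality,
\begin{equation}\label{eq:nodevalue}
z^v(\Delta):=\sup_{\lambda\text{ admissible}}\lagr^v_\Delta(\lambda)=\min_{x\in X^v}U_\Delta(x),
\end{equation}
where
\[
U_\Delta(x):=(c+\Delta_c)^\top x+\Lambda\sum_{i\text{ soft}}\max\big\{0,\,[b+\Delta_b-(A+\Delta_A)x]_i\big\},
\]
and $z^v=+\infty$ if $X^v=\emptyset$. Our benchmark is
\[
\beta_s(\Delta):=\max_{\TT:\ |\LL(\TT)|\le s}g_\TT(\Delta),\qquad\text{where}\qquad g_\TT(\Delta):=\min_{v\in\LL(\TT)}z^v(\Delta).
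\]
This is the best bound that $s$ leaves can prove when the tree and the admissible multipliers are chosen \emph{after} seeing $\Delta$, with unlimited computation. It equals $z(\Delta)$ whenever such a tree solves $P(\Delta)$. If only the objective is perturbed, then $\Lambda$ plays no role and $z^v$ is the usual LP bound.

\paragraph{Related papers.}
Tree-based dual functions originate with Schrage and Wolsey~\cite{SW}; see also~\cite{GR,GHW}. These works start from the tree of an earlier solve and do not compare it with the best tree for the new instance. Work on learning to branch~\cite{BDSV} competes with the best rule in a parametric class, and polynomial tree sizes are known for specific random models~\cite{DDM}. The size of an exact proof can be very unstable: Cheng and Basu~\cite{CB} show that tiny changes to root cuts can change it exponentially. Expected node bounds, which we use to choose the tree, appear in stochastic branch-and-bound~\cite{NPR}. Our Lemma~\ref{lem:witness} is modeled on the recursion of Ehrenfeucht and Haussler~\cite{EH} and on Prover--Delayer games~\cite{PI,BGL}.

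For general LPs, the iteration bounds that we know of depend on a condition measure or grow polynomially with the dimension. This includes interior-point methods and their warm starts~\cite{LS,YW}, and restarted first-order methods, both in the worst case~\cite{AHLL} and on random instances~\cite{Xiong}. Those results aim at high accuracy, whereas we aim at a small fraction of the perturbation and allow an offline phase. Polylogarithmic bounds are classical for packing and covering LPs~\cite{LN}. Our online iteration is Douglas--Rachford splitting~\cite{LM}, with a standard ergodic estimate~\cite{HY}. Scaling a first-order method at a point of the central path is an idea of Xiong and Freund~\cite{XF}. Learning warm starts from samples is studied in~\cite{SHAS}, and learning valid dual bounds in~\cite{VH,LNN}. What we add is that a suitable warm start makes \emph{every coordinate} of the residual small after logarithmically many steps, on every LP.

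\paragraph{Main Contributions.}
\begin{enumerate}
\item Dual reuse: after polynomial preprocessing, $O\big((1+\frac{m+n}{d})\,\varepsilon^{-5}\log(m+n)\big)$ matrix--vector products reoptimize a node to within $\varepsilon\rho d+O(\rho\sqrt d)$ (Theorem~\ref{thm:lp}). The count does not depend on the nominal data. Stored multipliers alone would require exponential memory (Proposition~\ref{prop:stored}).
\item Tree reuse: the tree with $3s^a$ leaves that is best for the \emph{expected} node bounds is within $O(\rho\sqrt{d\,n^{1/a}\log s\log n})$ of $\beta_s(\Delta)$ (Theorem~\ref{thm:tree}). Thus, for independent perturbations, the question of~\cite{DBD} is answered by a single tree.
\item MILP dual: together, these results give an always valid dual function that competes with all branch-and-bound trees of a given size (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item Tightness: the trade-off in Theorem~\ref{thm:tree} is optimal up to logarithmic factors, and storing many trees does not improve it (Proposition~\ref{prop:tight}).
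\end{enumerate}

Section~\ref{sec:lp} treats one node, Section~\ref{sec:milp} treats trees, and Section~\ref{sec:conclusion} discusses limitations. We count exact arithmetic operations and write $\|\cdot\|$ for the Euclidean norm.

\section{Adaptive dual for linear programs}\label{sec:lp}

Fix a node $v$ with $X^v\ne\emptyset$, and let $D:=2(m+n+d+2)$. A \emph{round} consists of one product with a stored matrix of order $O(D)$, and $O(D)$ further operations of constant parallel depth. It takes $O(D^2)$ work and $O(\log D)$ parallel time.

\begin{theorem}\label{thm:lp}
Let $\varepsilon,\delta\in(0,1)$. There is a randomized online procedure that stores $O(D^2)$ numbers, runs for
\[
T=O\Big(\frac Dd\,\varepsilon^{-5}\log\frac D\delta\Big)
\]
rounds, and returns $(x,\lambda)$ such that, with probability at least $1-\delta$, we have $x\in X^v$, $\lambda$ is admissible, and
\[
U_\Delta(x)-\lagr^v_\Delta(\lambda)\le\varepsilon\rho d+2\rho\sqrt{d\ln(2/\delta)}.
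\]
If each entry of $\Delta$ is uniform on an interval, then the procedure is deterministic, $\varepsilon^{-5}$ improves to $\varepsilon^{-3}$, and the square-root term is absent.
\end{theorem}

By~\eqref{eq:nodevalue}, both $x$ and $\lambda$ are nearly optimal. The stored numbers are computed from one interior-point solve of the nominal LP and polynomially many samples of $\Delta$.

The obstacle is feasibility. A first-order method quickly makes the violations small on average, but one violated sign constraint can be expensive in a badly conditioned LP. We therefore control the largest violation. The average residual of $T$ rounds turns out to be an $O(1/\sqrt T)$-Lipschitz function of the perturbation, so each of its coordinates concentrates. We choose the warm start so that its mean almost vanishes. A short step towards the nominal central path then removes all violations at once.

\subsection{Offline scaling}

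Dividing $c$, $\Delta_c$, $\Lambda$ and the multipliers by $\rho$, we may assume $\rho=1$. Collect the perturbed entries $[\Delta_c]_j$, $\Lambda[\Delta_b]_i$ and $-\Lambda[\Delta_A]_{ij}$ in a vector $\omega\in[-1,1]^d$. Introduce a variable $\pi_i$ for each soft row, and append coordinates $x_0$ and $\pi_0$ to $x$ and $\pi$. The bilinear form
\[
\Phi_\omega(x,\pi):=\pi_0\sum_{j=1}^n(c+\Delta_c)_jx_j+\Lambda\sum_{i\text{ soft}}\pi_i\Big((b+\Delta_b)_ix_0-\sum_{j=1}^n(A+\Delta_A)_{ij}x_j\Big)
\]
equals $\Phi_0(x,\pi)+\sum_{e=1}^d\omega_e\,\pi_{i(e)}x_{j(e)}$ for suitable indices $i(e),j(e)$. Write $w=(x,\pi)$, and define the skew-symmetric matrix $S_\omega$ by
\[
\ip{S_\omega w'}{w}=\Phi_\omega(x,\pi')-\Phi_\omega(x',\pi).
\]
Then $S_\omega=S_0+C^\top K_\omega C$. Here $Cw\in\R^{2d}$ lists the pairs $(x_{j(e)},\pi_{i(e)})$, and the skew-symmetric matrix $K_\omega$ maps the $e$-th pair $(p_1,p_2)$ to $\omega_e(p_2,-p_1)$.

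Let $Q$ be the polytope given by $x_0=\pi_0=1$, $(x_1,\dots,x_n)\in X^v$ and $0\le\pi\le1$. Write $Q=\{w:Gw\ge h\}$, using the hard rows and two bounds per coordinate. The matrix $G$ has full column rank and at most $D-2d$ rows. Define
\[
\gap_\omega(w,y):=\max_{0\le w'\le1}\big\{\ip{S_\omega w'}{w}+\ip{y}{Gw'-h}\big\}.
\]
This function is convex in $(w,y)$, and for $w\in Q$ it satisfies
\begin{equation}\label{eq:gaplip}
|\gap_\omega(w,y)-\gap_{\omega'}(w,y)|\le\|\omega-\omega'\|_1 .
\end{equation}

\begin{lemma}\label{lem:gap}
Let $w=(x,\pi)\in Q$ and $y\ge0$. Set $\lambda_i=\Lambda\pi_i$ on soft rows and $\lambda_i=y_i$ on hard rows. Then $\lambda$ is admissible and $U_\Delta(x)-\lagr^v_\Delta(\lambda)\le\gap_\omega(w,y)$.
\end{lemma}

\begin{proof}
Admissibility is immediate. Take $w'=(x',\pi')$ with $x'_0=\pi'_0=1$, where $x'$ attains $\lagr^v_\Delta(\lambda)$ and $\pi'$ indicates the soft rows violated by $x$. Then $\Phi_\omega(x,\pi')=U_\Delta(x)$. All bound rows of $G$ have nonnegative slack at $w'$, so
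\[
\gap_\omega(w,y)\ge U_\Delta(x)-\Phi_\omega(x',\pi)+\sum_{i\text{ hard}}y_i(Ax'-b)_i=U_\Delta(x)-\lagr^v_\Delta(\lambda).\qedhere
\]
\end{proof}

Let $E$ index the rows of $G$ that are tight on all of $Q$, and let $I$ index the others. By Farkas' lemma there is $y^\circ\ge0$ with $y^\circ_E\ge1$ such that $\ip{y^\circ}{Gw'-h}=0$ for all $w'$. Adding $\|y_E\|_\infty\,y^\circ$ to $y$ makes $y_E$ nonnegative and leaves the gap unchanged. It therefore suffices to find $w\in Q$ and $y$ with $y_I\ge0$ and small gap.

Put $\alpha:=\sqrt{d/D}\le1$. Offline, we find $\bar w\in Q$ and $\bar y$ with
\begin{equation}\label{eq:center}
S_0\bar w=G^\top\bar y,\qquad \alpha^2\le\bar y_i\,(G\bar w-h)_i\le2\alpha^2\quad(i\in I).
\end{equation}
To see that these exist, map $w\in Q$ to the unique minimizer of $\ip{S_0w}{w'}-\frac32\alpha^2\sum_{i\in I}\ln(Gw'-h)_i$ over $w'$ in the relative interior of $Q$. This map is continuous, so it has a fixed point, and the optimality conditions there give~\eqref{eq:center}. These conditions describe a neighborhood of the primal--dual central path of the nominal LP~\eqref{eq:nodevalue}, so an interior-point method finds such a pair.

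Multiplying a row of $Gw\ge h$ by a positive number, and dividing its multiplier by that number, changes neither $Q$ nor the gap. We may thus assume that
\begin{equation}\label{eq:scaled}
G_I\bar w-h_I=\bar y_I\ge\alpha\mathbf 1,\qquad\|\bar y_I\|^2\le2d .
\end{equation}
The scaling is undone before Lemma~\ref{lem:gap} is applied.

\subsection{Online iteration}

The iteration works with vectors $\zeta=(\zeta_C,\zeta_I)\in\R^{2d}\times\R^I$, which have at most $D$ coordinates. Call a quadruple $(w,y,\xi,\eta)$ \emph{consistent} if
\[
G_Ew=h_E,\qquad\xi=(Cw,\ G_Iw-h_I),\qquad\eta_I=y_I,\qquad S_0w=C^\top\eta_C+G^\top y .
\]
For example, $(\bar w,\bar y,\bar\xi,\bar\eta)$ is consistent for $\bar\xi:=(C\bar w,\bar y_I)$ and $\bar\eta:=(0,\bar y_I)$. Since $S_0$ is skew-symmetric, any two consistent quadruples satisfy
\begin{equation}\label{eq:orth}
\ip{\xi-\xi'}{\eta-\eta'}=\ip{w-w'}{S_0(w-w')}=0 .
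\end{equation}
For a consistent quadruple and an arbitrary $w'$, expanding $\ip{S_0w'}{w}=\ip{S_0w}{w-w'}$ gives
\begin{equation}\label{eq:nominalgap}
\ip{S_0w'}{w}+\ip{y}{Gw'-h}=\ip{\xi}{\eta}-\ip{\eta_C}{Cw'} .
\end{equation}
In particular, \eqref{eq:gaplip} and~\eqref{eq:scaled} give $\gap_\omega(\bar w,\bar y)\le3d$.

Fix a parameter $\theta\in(0,1)$. One round maps $\zeta$ to $F_\omega(\zeta)$ as follows.
\begin{enumerate}
\item \emph{Local step.} Find $p\in[-1,2]^{2d}$ such that $\nu:=\zeta_C-(1+\theta)p-K_\omega p$ lies in the normal cone of $[-1,2]^{2d}$ at $p$. Set
\[
\tilde\xi:=\big(p,\ \max\{\zeta_I,0\}\big),\qquad\tilde\eta:=\tilde\xi-\zeta=\big(-\theta p-K_\omega p-\nu,\ \max\{-\zeta_I,0\}\big).
\]
\item \emph{Linear step.} Find a consistent quadruple $(w,y,\xi,\eta)$ with $\xi+\eta=\tilde\xi+\tilde\eta$.
\item \emph{Update.} Set $r:=\xi-\tilde\xi=\tilde\eta-\eta$ and $F_\omega(\zeta):=\zeta+r=\xi-\tilde\eta$.
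\end{enumerate}

The local step is a strongly monotone variational inequality, so it has a unique solution. It splits into $d$ problems in two variables, each solved by trying the nine faces of a square.

For the linear step, write $\psi=\tilde\xi+\tilde\eta$. We need $w\in\bar w+\ker G_E$ and $y_E$ with
\[
(S_0+C^\top C+G_I^\top G_I)w-C^\top\psi_C-G_I^\top(\psi_I+h_I)=G_E^\top y_E .
\]
The quadratic form of the matrix on the left is positive definite on $\ker G_E$. Hence there is a unique $w$ for which the left side is orthogonal to $\ker G_E$, and we take $y_E$ of minimum norm. The quadruple is then an affine function of $\psi$ that does not depend on $\omega$. This function is stored offline.

Starting from a stored vector $\zeta^0$, we perform $T$ rounds and reach $\zeta^T$. Let $\hat w$, $\hat y$ and $\hat r$ be the averages of $w$, $y$ and $r$ over these rounds, so that $\hat r=(\zeta^T-\zeta^0)/T$. The output is
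\begin{equation}\label{eq:output}
(w^*,y^*):=(1-\theta)(\hat w,\hat y)+\theta(\bar w,\bar y).
\end{equation}

\subsection{Probabilistic analysis}

Any four vectors with $\xi+\eta=\tilde\xi+\tilde\eta$ satisfy
\begin{equation}\label{eq:energy}
\|\xi-\tilde\eta\|^2\le\|\tilde\xi-\tilde\eta\|^2+2\ip{\tilde\xi}{\tilde\eta}-2\ip{\xi}{\eta},
\end{equation}
because the right side exceeds the left by exactly $\|\xi-\tilde\xi\|^2$. The next three lemmas each follow from this inequality. Let $\bar\zeta:=\bar\xi-\bar\eta=(C\bar w,0)$, let $R:=30d/\alpha$, and let $\mathcal Z$ be the Euclidean ball with center $\bar\zeta$ and radius $R$.

\begin{lemma}\label{lem:stable}
For all $\zeta,\zeta',\omega,\omega'$,
\[
\|F_\omega(\zeta)-F_{\omega'}(\zeta')\|^2\le\|\zeta-\zeta'\|^2+\frac4\theta\|\omega-\omega'\|^2 .
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:energy} to the differences between the two rounds. By~\eqref{eq:orth}, it suffices to show that $\ip{\tilde\xi-\tilde\xi'}{\tilde\eta-\tilde\eta'}\le2\|\omega-\omega'\|^2/\theta$. The coordinates in $I$ contribute at most zero. Normal cones are monotone and $K_\omega$ is skew-symmetric, so the other coordinates contribute at most
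\[
-\theta\|p-p'\|^2-\ip{p-p'}{K_{\omega-\omega'}p'}\le\frac{\|K_{\omega-\omega'}p'\|^2}{4\theta}\le\frac{8\|\omega-\omega'\|^2}{4\theta}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ball}
For every $\omega\in[-1,1]^d$, the map $F_\omega$ sends $\mathcal Z$ into itself.
\end{lemma}

\begin{proof}
We bound $\ip{\tilde\xi-\bar\xi}{\tilde\eta-\bar\eta}$. By~\eqref{eq:scaled}, the coordinates in $I$ contribute
\[
\|\bar y_I\|^2-\sum_{i\in I}\bar y_i|\zeta_i|\le2d-\alpha\|\zeta_I\|_1 .
\]
Since $C\bar w\in[0,1]^{2d}$, we have $\|p-C\bar w\|_\infty\le2$ and $\ip{p-C\bar w}{\nu}\ge\|\nu\|_1$. Also $\|\theta p+K_\omega p\|_\infty\le4$. The other coordinates therefore contribute at most $16d-\|\nu\|_1$, and the definition of $\nu$ gives $\|\zeta_C-C\bar w\|_1\le12d+\|\nu\|_1$. Writing $t=\|\zeta-\bar\zeta\|$, the whole inner product is at most $30d-\alpha t$.

Now \eqref{eq:energy}, applied to the differences from $(\bar\xi,\bar\eta)$, and~\eqref{eq:orth} yield
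\[
\|F_\omega(\zeta)-\bar\zeta\|^2\le t^2+60d-2\alpha t .
\]
The right side is convex in $t$, and it is at most $R^2$ at both $t=0$ and $t=R$.
\end{proof}

\begin{lemma}\label{lem:certificate}
Let $\omega\in[-1,1]^d$, and suppose that
\begin{equation}\label{eq:event}
\|\hat r\|_\infty\le\theta\alpha\qquad\text{and}\qquad|\ip{\zeta^0-\bar\zeta}{\hat r}|\le\theta\alpha R .
\end{equation}
Then $w^*\in Q$, $y^*_I\ge0$ and $\gap_\omega(w^*,y^*)\le40\theta d$.
\end{lemma}

\begin{proof}
In each round, $G_Iw-h_I=\tilde\xi_I+r_I\ge r_I$ and $y_I=\tilde\eta_I-r_I\ge-r_I$. So all entries of $G_I\hat w-h_I$ and $\hat y_I$ are at least $-\theta\alpha$. With~\eqref{eq:scaled} and $G_Ew^*=h_E$, this proves the first two claims.

Fix $0\le w'\le1$ and put $p'=Cw'$. In each round we have $\ip{\nu}{p-p'}\ge0$, $\ip{p}{p'-p}\le\|p'\|^2/4\le d/2$, and $\ip{\tilde\xi}{\tilde\eta}=\ip{p}{\tilde\eta_C}$. Hence
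\[
\ip{K_\omega p'}{p}=\ip{K_\omega p}{p-p'}=-\ip{\tilde\eta_C+\theta p+\nu}{p-p'}\le-\ip{\tilde\xi}{\tilde\eta}+\ip{\tilde\eta_C}{p'}+\frac{\theta d}2 .
\]
Add this to~\eqref{eq:nominalgap}, and use $Cw=p+r_C$ and then~\eqref{eq:energy}:
\begin{align*}
\ip{S_\omega w'}{w}+\ip{y}{Gw'-h}
&\le\ip{\xi}{\eta}-\ip{\tilde\xi}{\tilde\eta}+\ip{r_C}{p'+K_\omega p'}+\theta d/2\\
&\le\tfrac12\big(\|\zeta\|^2-\|F_\omega(\zeta)\|^2\big)+\ip{r_C}{p'+K_\omega p'}+\theta d/2 .
\end{align*}
Average over the $T$ rounds. The first term telescopes to
\[
\frac{\|\zeta^0\|^2-\|\zeta^T\|^2}{2T}\le-\ip{\zeta^0}{\hat r}\le\theta\alpha R+\|\bar\zeta\|_1\|\hat r\|_\infty\le32\theta d .
\]
The second averages to at most $4d\|\hat r\|_\infty\le4\theta d$. Thus $\gap_\omega(\hat w,\hat y)\le37\theta d$. Convexity and $\gap_\omega(\bar w,\bar y)\le3d$ complete the proof.
\end{proof}

We now choose the warm start. For a random $\omega\in[-1,1]^d$, let $\Psi(\zeta)$ be the expected state after $T$ rounds started at $\zeta$, with the same $\omega$ used in every round.

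\begin{lemma}\label{lem:warm}
There is $\zeta^0\in\mathcal Z$ with $\|\Psi(\zeta^0)-\zeta^0\|\le5$. It can be found with probability $1-\delta_0$ by running the iteration on $\mathrm{poly}(D,1/\delta_0)$ samples of $\omega$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:stable} and~\ref{lem:ball}, $\Psi$ is a nonexpansive map from $\mathcal Z$ to itself. So $\zeta\mapsto\bar\zeta+(1-1/R)(\Psi(\zeta)-\bar\zeta)$ is a contraction of $\mathcal Z$. Its fixed point $\zeta^*$ satisfies $\|\Psi(\zeta^*)-\zeta^*\|\le1$.

Iterate this contraction $J=\lceil R\ln R\rceil$ times from $\bar\zeta$, each time estimating $\Psi$ by an average over $\lceil JR^4/\delta_0\rceil$ fresh samples. The iterates stay in $\mathcal Z$. By Chebyshev's inequality, with probability at least $1-\delta_0$ all estimates have error at most $1/R$. The last iterate is then within $R(1-1/R)^J+1\le2$ of $\zeta^*$, so its residual is at most $2+1+2$.
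\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
We use Gaussian concentration~\cite[Theorem~5.6]{BLM}: an $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2L^2)$.

Suppose first that $\omega$ is distributed as the image of a standard Gaussian vector under a $\gamma$-Lipschitz map, with $\gamma\ge1$. Set
\[
T=\Big\lceil32\gamma^2\alpha^{-2}\theta^{-3}\ln\frac{4(D+1)}\delta\Big\rceil
\]
and take $\zeta^0$ from Lemma~\ref{lem:warm}. Then $\|\EE\hat r\|\le5/T\le\theta\alpha/2$. Applying Lemma~\ref{lem:stable} $T$ times shows that $\zeta^T$ is $2\sqrt{T/\theta}$-Lipschitz in $\omega$, so $\hat r$ is $2/\sqrt{\theta T}$-Lipschitz. For each fixed vector $\varphi$ with $\|\varphi\|\le1$ we obtain
\[
\Pr\big[|\ip{\varphi}{\hat r}|>\theta\alpha\big]\le2\exp\Big(-\frac{\theta^3\alpha^2T}{32\gamma^2}\Big)\le\frac\delta{2(D+1)} .
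\]
Use this for the coordinate vectors and for $(\zeta^0-\bar\zeta)/R$. With probability at least $1-\delta/2$, condition~\eqref{eq:event} holds, and so does the conclusion of Lemma~\ref{lem:certificate}.

The standard normal distribution function is $1/\sqrt{2\pi}$-Lipschitz. So if the entries are uniform on intervals, we may take $\gamma=1$. With $\theta=\varepsilon/40$, Lemma~\ref{lem:gap} proves this case.

For general distributions take $\theta=\varepsilon/44$. Online, form $\omega'$ by replacing each entry of $\omega$, independently with probability $\theta$, by a uniform sample from $[-1,1]$. Each $\omega'_e$ gives probability at least $\theta t/2$ to every subinterval of $[-1,1]$ of length $t$. Its quantile function is therefore $2/\theta$-Lipschitz, and the first part of the proof applies to $\omega'$ with $\gamma=1/\theta$. We choose the warm start for $\omega'$ and run the iteration on $\omega'$.

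The number $Y$ of replaced entries satisfies $\EE\exp(Y)\le\exp(2\theta d)$. By Markov's inequality and $Y\le d$, with probability at least $1-\delta/2$,
\[
Y\le2\theta d+\min\{d,\ln(2/\delta)\}\le2\theta d+\sqrt{d\ln(2/\delta)} .
\]
When both events hold, \eqref{eq:gaplip} gives
\[
\gap_\omega(w^*,y^*)\le40\theta d+2Y\le\varepsilon d+2\sqrt{d\ln(2/\delta)},
\]
and Lemma~\ref{lem:gap} completes the proof.
\end{proof}

Selecting the best of many stored multipliers cannot replace the online iteration.

\begin{proposition}\label{prop:stored}
For every even $d$ there is an LP with $m=n=d$, whose objective is perturbed by independent uniform signs, with the following property. For any set of at most $\frac12\exp(d/64)$ multipliers, with probability at least $1/2$ all of them give bounds at most $z(\Delta)-d/16$.
\end{proposition}

\begin{proof}
Take $c=0$ and the constraints $x_{2i-1}=x_{2i}$. If the $i$-th equation has net multiplier $t_i$, then its pair of variables contributes
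\[
\tfrac12\big(|\Delta_{2i-1}-t_i|+|\Delta_{2i}+t_i|-|\Delta_{2i-1}+\Delta_{2i}|\big)\ge0
\]
to the gap. The contribution is at least $1$ for one of the sign patterns $(-1,1)$ and $(1,-1)$, hence with probability at least $1/4$. The $d/2$ pairs are independent. By Hoeffding's inequality, a fixed multiplier has gap below $d/16$ with probability at most $\exp(-d/64)$. A union bound finishes the proof.
\end{proof}

\section{Single-tree MILP dual}\label{sec:milp}

Fix an integer $s\ge1$, a real number $a\in[1,\log_2n]$ and $\delta\in(0,1)$, and put
\[
H:=n^{1/a}\ln s\,\ln(2n)+\ln(12/\delta).
\]

\subsection{Offline tree choice}

Let $\mu^v:=\EE\,z^v(\Delta)$. Among the trees with at most $3s^a$ leaves, let $\TT^*$ maximize $\min_{v\in\LL(\TT)}\mu^v$.

\begin{theorem}\label{thm:tree}
With probability at least $1-\delta/2$,
\[
g_{\TT^*}(\Delta)\ge\beta_s(\Delta)-\rho\sqrt{8dH}.
\]
\end{theorem}

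For $a=\log_2n$, the tree has at most $3n^{\log_2s}$ leaves, and the error is $\rho\sqrt d$ up to a factor $O(\sqrt{\log s\log n+\log(12/\delta)})$. For constant $a$, its size is polynomial in $s$.

Each node bound concentrates around its mean at scale $\rho\sqrt d$. However, a tailored tree may use any of up to $3^n$ nodes, and a union bound over all of them loses $\rho\sqrt{dn}$. The following lemma gives a much smaller set of nodes that controls all tailored trees at once. Say that a node $v'$ \emph{extends} $v$ if it makes all the fixings of $v$. In that case $z^{v'}(\Delta)\ge z^v(\Delta)$.

\begin{lemma}\label{lem:witness}
Let $k=n^{1/a}\ge2$, and label every node good or bad in an arbitrary way. Let $v$ be a node with $\phi$ free binary variables, and let $B\ge1$ be an integer. Then at least one of the following exists:
\begin{enumerate}
\item[(i)] a tree rooted at $v$ with at most $(1+1/n)^\phi B^a$ leaves, all of them good;
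\item[(ii)] a set $W$ of at most $(2n)^{k\ln B}$ bad nodes, such that every tree rooted at $v$ with at most $B$ leaves has a leaf that is extended by a member of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define a procedure, by recursion on $\phi$, that returns one of the two objects on input $(v,B)$. If $v$ is good, return the tree consisting of $v$. If $v$ is bad and either $B=1$ or $\phi=0$, return $W=\{v\}$.

Otherwise put $B^*=\lfloor(1-1/k)B\rfloor\ge\lfloor B/k\rfloor$. There are $2\phi$ possible children of $v$. For each child $v'$, let $\chi(v')\in\{0,\dots,B^*\}$ be the largest number such that the calls $(v',1),\dots,(v',\chi(v'))$ all return sets. If $\chi(v')<B^*$, then the call $(v',\chi(v')+1)$ returns a tree.

\emph{Case 1: some child has $\chi(v')+1\le B/k$.} Then $\chi(v')<B^*$, so we have a tree at $v'$ with at most $(1+1/n)^{\phi-1}B^a/n$ leaves. Call $(v'',B)$ for the sibling $v''$ of $v'$. If this returns a tree, join the two trees at $v$. The result has at most $(1+1/n)^{\phi-1}(B^a/n+B^a)$ leaves, as required in~(i).

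If the call returns a set $W$, return $W$. To verify~(ii), take a tree at $v$ with at most $B$ leaves. Impose the extra fixing of $v''$ throughout, and keep only the compatible side of each branching on that variable. This gives a tree at $v''$ with at most $B$ leaves, each of which extends a leaf of the original tree. One of them is extended by a member of $W$.

\emph{Case 2: Case 1 fails, and two siblings have $\chi(v')+\chi(v'')+2\le B$.} Since $\chi(v'')+1>B/k$, we get $\chi(v')+1\le B^*$, and symmetrically for $v''$. So both siblings have trees. Joining them gives at most
\[
(1+1/n)^{\phi-1}\big((\chi(v')+1)^a+(\chi(v'')+1)^a\big)\le(1+1/n)^\phi B^a
\]
leaves, because $a\ge1$.

\emph{Case 3: both cases fail.} Now every pair of siblings has $\chi(v')+\chi(v'')+2>B$. Return the union $W$ of the sets returned by the calls $(v',\chi(v'))$ with $\chi(v')\ge1$. Since $k\ln(1-1/k)\le-1$,
\[
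|W|\le2n\,(2n)^{k\ln B^*}\le(2n)^{k\ln B}.
\]
Consider a tree at $v$ with at most $B$ leaves. If its root has children $v'$ and $v''$, then for one of them, say $v'$, the subtree has at most $\chi(v')$ leaves. That subtree has a leaf extended by a member of $W$. Finally, since $B\ge2$, some child has $\chi(v')\ge1$. So $W$ contains a node extending $v$, which handles the tree with a single leaf.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $t=\min_{v\in\LL(\TT^*)}\mu^v$, which is finite because $P(0)$ is feasible. Call $v$ good if $\mu^v>t$, and apply Lemma~\ref{lem:witness} at the root with $B=s$. Since $(1+1/n)^n\le3$, alternative~(i) would contradict the choice of $\TT^*$. We obtain a set $W$ as in~(ii), which does not depend on the realization of $\Delta$. Every $v\in W$ has $\mu^v\le t$, and for all $\Delta$,
\begin{equation}\label{eq:witness}
\beta_s(\Delta)\le\max_{v\in W}z^v(\Delta).
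\end{equation}

If $X^v\ne\emptyset$, then by~\eqref{eq:nodevalue} changing one entry of $\Delta$ changes $z^v(\Delta)$ by at most $2\rho$. The bounded differences inequality~\cite[Theorem~6.2]{BLM} then bounds each of $\Pr[z^v-\mu^v>\tau]$ and $\Pr[z^v-\mu^v<-\tau]$ by $\exp(-\tau^2/(2\rho^2d))$. Take $\tau=\rho\sqrt{2dH}$, for which this bound is $\exp(-H)$.

Since $a\le\log_2n\le k\ln(2n)$, we have $s^a\le(2n)^{k\ln s}$, and so
\[
\big(|W|+|\LL(\TT^*)|\big)\exp(-H)\le4(2n)^{k\ln s}\exp(-H)=\delta/3 .
\]
Outside an event of this probability, all members of $W$ have $z^v(\Delta)\le t+\tau$, and all leaves of $\TT^*$ have $z^v(\Delta)\ge t-\tau$. The theorem follows from~\eqref{eq:witness}.
\end{proof}

\begin{remark}\label{rem:samples}
Few samples are needed to choose the tree. By the same inequality, with probability $1-\delta_0$, averages over $O(n+\log(1/\delta_0))$ samples estimate all finite $\mu^v$ to within $\rho\sqrt d$. The tree that is best for these estimates loses at most a further $2\rho\sqrt d$. Finding it is an optimal-tree problem, and we do not claim that it can be solved in polynomial time.
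\end{remark}

\subsection{Online evaluation}

We now combine the two results. Store the data of Theorem~\ref{thm:lp}, with failure probability $\delta/(6s^a)$, at each leaf of $\TT^*$ with $X^v\ne\emptyset$. Given $\Delta$, run the procedure at all these leaves in parallel. Let $\lambda^v(\Delta)$ be the positive part of the multiplier returned at $v$, and report
\[
f(\Delta):=\min_{v\in\LL(\TT^*):\ X^v\ne\emptyset}\lagr^v_\Delta\big(\lambda^v(\Delta)\big).
\]

\begin{theorem}\label{thm:main}
The function $f$ uses one tree with at most $3s^a$ leaves, stores $O(D^2)$ numbers per leaf, and is evaluated in
\[
O\Big(\frac Dd\,\varepsilon^{-5}\log\frac{Ds^a}\delta\Big)
\]
parallel rounds. It satisfies $f(\Delta)\le z(\Delta)$ for all values of the $d$ perturbed entries. With probability at least $1-\delta$,
\[
f(\Delta)\ge\beta_s(\Delta)-\varepsilon\rho d-5\rho\sqrt{dH}.
\]
\end{theorem}

\begin{proof}
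Each feasible point of $P(\Delta)$ lies in $X^v$ for some leaf $v$, and its objective value is at least $\lagr^v_\Delta(\lambda)$ for every $\lambda\ge0$. This proves validity.

With probability at least $1-\delta/2$, the conclusion of Theorem~\ref{thm:lp} holds at every leaf. As $\ln(12s^a/\delta)\le H$, it gives $f(\Delta)\ge g_{\TT^*}(\Delta)-\varepsilon\rho d-2\rho\sqrt{dH}$. Now apply Theorem~\ref{thm:tree} and use $2+\sqrt8<5$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $\varepsilon>0$, and suppose that $m=O(n)$, $d=\Theta(n)$ and $s\le n^{O(1)}$. For large $n$, one tree with $s(\log n)^{O(1)}$ leaves and $O(\log n)$ rounds give a valid dual bound with
\[
f(\Delta)\ge\beta_s(\Delta)-\varepsilon\rho d
\]
with probability at least $1-1/n$. The online parallel time is $O(\log^2n)$.
\end{corollary}

\begin{proof}
Take $\delta=1/n$, and choose $a$ with $n^{1/a}=n/\ln^3n$. Then $a-1=O(\log\log n/\log n)$, so $s^a=s(\log n)^{O(1)}$. Also $H=O(n/\log n)=o(d)$. Apply Theorem~\ref{thm:main} with $\min\{\varepsilon,1\}/2$ in place of $\varepsilon$.
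\end{proof}

\subsection{Tightness}

The factor $n^{1/a}$ in Theorem~\ref{thm:tree} is necessary. This remains true if only the objective is perturbed, the leaf LPs are solved exactly, and the best of many stored trees is selected online.

\begin{proposition}[Tightness of Theorem~\ref{thm:tree}]\label{prop:tight}
Let $r\ge1$, $k\ge8r$ and $L\ge2$ be integers, and let $M\ge1$ be odd. Put $q=k2^L$, $d=kLM$ and $s=(k+1)^r$. There is an instance with $n=4q+d$ variables and $O(n)$ constraints, in which $d$ objective coefficients are perturbed by independent uniform signs, with the following property. Take any collection of at most $\frac14\exp(k/8)$ trees, each with fewer than $\binom{q/4}r$ leaves. With probability at least $1/2$, every tree $\TT$ in the collection has
\[
g_\TT(\Delta)\le\beta_s(\Delta)-\frac{\sqrt{dk}}{256\,L^{3/2}} .
\]
\end{proposition}

To compare the two bounds, fix $a>1$ and $r$. Let $L\to\infty$, take $k=\lfloor c_02^{L/(a-1)}\rfloor$ for a small constant $c_0>0$, and take any odd $M\le2^L/L$. Then $n=\Theta(q)$, $k=\Theta(n^{1/a})$ and $3s^a<\binom{q/4}r$. So even $\exp(\Omega(n^{1/a}))$ trees with $3s^a$ leaves each lose $\Omega(\sqrt{d\,n^{1/a}}/\log^{3/2}n)$, while the single tree $\TT^*$ loses $O(\sqrt{d\,n^{1/a}}\log n)$. This holds for $d$ of any order between $n^{1/a}\log n$ and $n$.

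\begin{proof}
Let $\tau=\sqrt M/(64L)$. For $j\in[k]$ and $\sigma\in\{\pm1\}^L$, take a binary variable $x_{j\sigma}$ and continuous variables $p_{j\sigma},w_{j\sigma},t_{j\sigma}\in[0,1]$. For $j\in[k]$ and $i\in[M]$, take a vector of variables $y_{ji}\in[0,1]^L$ and a vector $\xi_{ji}\in\{\pm1\}^L$ of random signs. The instance is
\begin{align*}
\min\quad&\tau\sum_{j,\sigma}w_{j\sigma}-\sum_{j,i}\ip{\xi_{ji}}{y_{ji}}\\
\text{s.t.}\quad&\sum_\sigma p_{j\sigma}=1,\qquad y_{ji}=\frac12\Big(\mathbf 1+\sum_\sigma p_{j\sigma}\,\sigma\Big)&&\forall j,i,\\
&p_{j\sigma}\le2x_{j\sigma}+w_{j\sigma},\qquad t_{j\sigma}\ge2x_{j\sigma}-1&&\forall j,\sigma,\\
&\sum_{j,\sigma}t_{j\sigma}\le r-1 .
\end{align*}
Let $\xi_j=\sum_i\xi_{ji}$. Let $\sigma_j$ be its sign vector and $\eta_j$ its smallest entry in absolute value. The vectors $\sigma_j$ are independent and uniform. On the feasible region the objective equals
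\[
\Gamma+\sum_{j,\sigma}\Big(\tau w_{j\sigma}+\tfrac12\ip{\xi_j}{\sigma_j-\sigma}\,p_{j\sigma}\Big),\qquad\text{where }\Gamma:=-\tfrac12\sum_j\ip{\xi_j}{\mathbf 1+\sigma_j}.
\]
The coefficient of $p_{j\sigma}$ is zero for $\sigma=\sigma_j$, and at least $\eta_j$ otherwise.

A node that fixes at least $r$ variables to one is infeasible. For any other node $v$, let $Z(v)$ be the set of $j$ such that $v$ fixes $x_{j\sigma_j}$ to zero. Then
\begin{equation}\label{eq:lbvalue}
\sum_{j\in Z(v)}\min\{\tau,\eta_j\}\le z^v(\Delta)-\Gamma\le\tau|Z(v)| .
\end{equation}
The lower bound holds because $w_{j\sigma_j}\ge p_{j\sigma_j}$ for $j\in Z(v)$. For the upper bound, set all free binary variables to $1/2$, set $p_{j\sigma_j}=1$ for all $j$, and take $w$ and $t$ minimal.

\emph{A tailored tree.} Branch on $x_{1\sigma_1},\dots,x_{k\sigma_k}$ in order, and stop a branch once $r$ of these variables equal one. This tree has $\sum_{i\le r}\binom ki\le s$ leaves, and each feasible leaf has $|Z(v)|>k-r\ge7k/8$.

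A sum of $M$ signs takes each value with probability at most $1/\sqrt M$, and the interval $(-\tau,\tau)$ contains at most $2\tau$ odd integers. Hence $\Pr[\eta_j<\tau]\le2L\tau/\sqrt M=1/32$. By Markov's inequality, with probability at least $3/4$ fewer than $k/8$ indices have $\eta_j<\tau$. In that case~\eqref{eq:lbvalue} gives $\beta_s(\Delta)\ge\Gamma+3\tau k/4$.

\emph{A stored tree.} A tree with fewer than $\binom{q/4}r$ leaves has a leaf $v$ of depth less than $q/4$ with fewer than $r$ ones. Otherwise, every binary string of length $q/4$ with exactly $r$ ones could be followed from the root up to its last one. This would give $\binom{q/4}r$ nodes, none an ancestor of another.

For this leaf, $|Z(v)|$ is a sum of $k$ independent indicators, with total mean at most $2^{-L}q/4=k/4$. By Hoeffding's inequality, $\Pr[|Z(v)|\ge k/2]\le\exp(-k/8)$. So with probability at least $3/4$, every tree in the collection has $g_\TT(\Delta)\le\Gamma+\tau k/2$.

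Both events hold with probability at least $1/2$, and the difference of the bounds is $\tau k/4=\sqrt{dk}/(256L^{3/2})$.
\end{proof}

\begin{remark}
The nominal tree cannot replace $\TT^*$. Minimize $\sum_{j=1}^d(\frac12+\Delta_j)x_j$, with independent uniform signs $\Delta_j$, subject to $x_j\le2x_0$ and $x_j\le2-2x_0$, where only $x_0$ is binary. The root alone proves nominal optimality. Its expected bound after the perturbation is $-d/4$, whereas $\beta_2(\Delta)=z(\Delta)=0$.
\end{remark}

\begin{remark}
Independence cannot be dropped from Theorem~\ref{thm:tree}. Take binary variables $x_1,\dots,x_q$. Give each $x_j$ a set of $M$ continuous copies, whose costs all equal the same uniform sign $\xi_j$, so that $d=qM$. Add a variable $t\in[0,1]$ of cost $-M$, and variables $w_j\in[0,1]$, with $t\le2\sum_jw_j$, $w_j\le x_j$ and $w_j\le1-x_j$.

Integer points have $t=0$, so the optimal $x^*$ is uniform on $\{0,1\}^q$. A node that disagrees with $x^*$ has bound at least $z(\Delta)$, and hence $\beta_{q+1}(\Delta)=z(\Delta)$ always. A node that contains $x^*$ and has a free variable has bound at most $z(\Delta)-M/2$, as is seen by setting that variable to $1/2$. So any fixed tree with at most $2^{q-1}$ leaves loses $d/(2q)$ with probability at least $1/2$. For $q=d^{1/10}$, this is far more than Theorem~\ref{thm:tree} allows.
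\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under independent perturbations, seeing the data before branching is worth little, and we have determined how little up to logarithmic factors. Seeing the data before choosing the multipliers can be worth a constant fraction of the perturbation, but logarithmically many parallel rounds recover almost all of it. The offline--online approach can therefore compete with a new branch-and-bound search on every nominal instance, provided that the tree is chosen for the expected bounds and the multipliers are briefly adjusted online.

The guarantees have limits. They are additive, and the benchmark is pure branch-and-bound with bounded multipliers on perturbed rows. The offline search for the tree may be expensive. The constants in Theorem~\ref{thm:lp} are large, and we have not tested the method computationally. It remains open whether the dependence on $\varepsilon$ can be reduced to $1/\varepsilon$, whether the factor $D/d$ is needed, and whether one stored certificate can also compete with branch-and-cut proofs whose cuts depend on the realized data.

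\end{document}
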